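\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Greedy Learning of Near-Optimal Diagonal and Convolutional Preconditioners from Two Quadratics with a Common Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

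\begin{document}
\maketitle

\begin{abstract}
Greedy learning to optimize fits one preconditioner per iteration by minimizing the average objective value of $N$ training problems after the next step. Diagonal and convolutional preconditioners have a number of parameters proportional to the dimension, so one might expect that $N$ has to grow with the dimension. We show that it does not when the training problems are strongly convex quadratics with a common Hessian $A$. We train without momentum, with a weight decay equal to $\lambda>0$ times the current optimality gap of the training set. Let the preconditioners be diagonal matrices, or periodic convolutions with even kernels of full size, and let $N\ge2$. For every $A$ and almost every training set, the learned preconditioners converge to a positive definite limit $G$, and the condition number of $GA$ is at most $(N/(N-1))^2\kappa_\lambda$. Here $\kappa_\lambda$ tends to the best condition number in the class as $\lambda\to0$. Two training problems therefore give a factor of $4$ in every dimension. After multiplication by $1-1/N$, the limit yields linear convergence on every unseen problem with Hessian $A$. For diagonal preconditioners both constants are optimal, and with one training problem the loss can be arbitrarily large. For any $d$-dimensional space of symmetric preconditioners containing the identity, the limit is almost always the exact solution of the penalized worst-case design problem if $N>d$, or if $N(N+1)/2>d$ and $A$ is generic. These guarantees hold in the limit of long training.
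\end{abstract}

\section{Introduction}

The problems studied in this paper have the form
\begin{equation}\label{eq:problem}
 \min_{x\in\cX}\Big\{f(x)=\tfrac12\|Kx-y\|^2+\tfrac12\ip{x}{Rx}\Big\},
\end{equation}
where $\cX=\R^n$, $K$ is a forward operator, $y$ is an observation and the symmetric matrix $R$ defines a regularizer. We assume that the Hessian $A=K^\top K+R$ is positive definite. An imaging system solves \eqref{eq:problem} many times with the same $K$ and $R$, and only $y$ changes. This makes it worthwhile to adapt the solver to $A$.

\paragraph{Preconditioned gradient descent}
The speed of the iteration $x^{t+1}=x^t-G\nabla f(x^t)$ is governed by the condition number of $GA$. Given a linear space $\cG$ of symmetric operators that are cheap to apply, such as pointwise multiplications or convolutions, the benchmark is
\begin{equation}\label{eq:kstar}
 \kappa^*=\min\{\cond(GA):G\in\cG,\ G\succ0\}.
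\end{equation}
This is a semidefinite program with $n\times n$ matrix constraints. It describes the worst case over all observations.

\paragraph{Learning the preconditioner}
Fahy, Golbabaee and Ehrhardt \cite{FGE} proposed to learn $G_t$ greedily. One runs the iteration on $N$ training problems and, at step $t$, selects the $G_t$ that minimizes their average objective value at step $t+1$, plus a quadratic penalty. Their guarantee for unseen functions requires a penalty weight bounded away from zero, which drives $G_t$ to a scalar step size. It therefore certifies only the rates of gradient descent. Their main experiments use no penalty, and fit kernels with up to $256^2$ entries to $25$ images. These kernels work well on new images and appear to settle as training proceeds. Neither observation is covered by the theory in \cite{FGE}.

This leaves two questions: what does greedy training learn, and how many training problems does it need? We answer both for the class \eqref{eq:problem}, with a weight decay equal to $\lambda$ times the training optimality gap. For pointwise multipliers and for even periodic convolutions, and for almost every set of $N\ge2$ training problems,
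\begin{equation}\label{eq:headline}
 G_t\to G\succ0,\qquad \cond(GA)\le\Big(\frac N{N-1}\Big)^2\kappa_\lambda,\qquad\text{where }\lim_{\lambda\to0}\kappa_\lambda=\kappa^* .
\end{equation}
The factor depends on neither $A$ nor the number of parameters. For pointwise multipliers it cannot be improved.

\subsection{Existing works}

Statistical guarantees for learned optimizers have been obtained from pseudo-dimension \cite{GR} and from PAC-Bayes inequalities \cite{SS,SFO}. They apply to far more general problem distributions than ours. They control average or high-probability performance, with an error term that depends on the complexity of the learned rule. The bound \eqref{eq:headline} has no such term and holds for all unseen observations at once. Greedy learning has been extended to stochastic and constrained methods in \cite{PET}, with linear convergence on the training problems up to the accuracy of the reference solutions.

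Problem \eqref{eq:kstar} has been studied mostly for diagonal matrices \cite{Qu}. Jambulapati et al.\ \cite{JLM} show that the Jacobi preconditioner achieves $(\kappa^*)^2$ and that this order is tight. They also give a dedicated randomized algorithm that approximates $\kappa^*$ within a constant factor at the cost of $\tilde O((\kappa^*)^{1.5})$ matrix-vector products. Among methods that adapt a preconditioner during a run, multidimensional backtracking \cite{Kun} attains the best diagonal rate up to a factor $\sqrt{2n}$, and online scaling \cite{Gao} attains it asymptotically. These two guarantees concern the trajectory on which the adaptation takes place. We make no claim about running time. To our knowledge, \eqref{eq:headline} is the first bound showing that a learned optimizer comes within a constant factor of $\kappa^*$ with a bounded number of training problems. Refitting a solver to a few slowly converging test vectors is a familiar practice in bootstrap multigrid \cite{BAMG}.

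The proofs use ideas from three areas. Without a penalty and with scalar steps, greedy training is steepest descent. Its monotone contraction factors and its zigzag were analyzed by Akaike \cite{Ak} and Forsythe \cite{Fo}, and a related alternating iteration appears in the study of worst-case GMRES \cite{FLT}. Lemma~\ref{lem:ascent} is a penalized matrix version of this monotonicity. Second, we identify greedy training with a low-rank method of Burer--Monteiro type \cite{BM} for the dual of \eqref{eq:kstar}. Averaging a second-order condition over projected directions is the technique behind the Grothendieck-type inequality of Mei et al.\ \cite{MMMO}; see also \cite{MB}. The dimension count in Theorem~\ref{thm:exact} follows Boumal, Voroninski and Bandeira \cite{BVB}. Finally, we use standard arguments for convergence under the {\L}ojasiewicz inequality \cite{AMA} and for the avoidance of saddle points \cite{Lee,LZT}.

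\subsection{Contributions and Outline}

Throughout, training uses strongly convex quadratics, symmetric preconditioners, no momentum, and the weight decay described in Section~\ref{sec:greedy}.
\begin{itemize}
\item Greedy training is exact alternating maximization of one analytic function. Consequently the learned preconditioners converge: Section~\ref{sec:train}.
\item For a common Hessian, preconditioners with blocks of size at most $b$, and almost every set of $N>b$ training problems, the limit satisfies $\cond(GA)\le(N/(N-b))^2\kappa_\lambda$. Pointwise multipliers and even periodic convolutions have $b=1$: Section~\ref{sec:test}.
\item After long enough training, the last preconditioner gives explicit rates on all unseen problems with that Hessian. Training on several Hessians gives rates for nonquadratic functions whose curvature lies between them: Section~\ref{sec:rates}.
\item For an arbitrary class with $d$ parameters, the limit is almost always the exact penalized optimum if $N>d$, or if $N(N+1)/2>d$ and $A$ is generic: Section~\ref{sec:linear}.
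\item For pointwise multipliers, the factor in \eqref{eq:headline} is approached on open sets of training data, and no finite factor exists for $N=1$: Section~\ref{sec:sharp}.
\end{itemize}

\section{Notation}

We identify $\cX^N$ with $\R^{n\times N}$, with one column per training problem. For matrices, $\ip UV=\tr U^\top V$ and $\|\cdot\|$ is the Frobenius norm. We write $B=A^{-1}$, $\ip UV_B=\ip U{BV}$ and
\[
 \Sph=\{u\in\R^{n\times N}:\|u\|_B=1\}.
\]
The norm $\|x\|_A=\ip x{Ax}^{1/2}$ induces the operator norm $\|I-GA\|_A$. If $G$ is symmetric, then $AG$ is self-adjoint for $\ip\cdot\cdot_B$ and has the same real eigenvalues as $GA$. Moreover, $\|I-GA\|_A=\max\{|1-\sigma|:\sigma\in\spec(GA)\}$. If these eigenvalues are positive, $\cond(GA)$ is the ratio of the largest to the smallest.

For a linear space $\cG$ of symmetric matrices, $\Pi$ is the orthogonal projection of $\R^{n\times n}$ onto $\cG$. Thus $\Pi(VU^\top)=\Pi(UV^\top)$, and $\ip G{\Pi(VU^\top)}=\ip V{GU}$ for $G\in\cG$. ``Almost every'' refers to Lebesgue measure.

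\section{Greedy learning with relative weight decay}\label{sec:greedy}

\subsection{Motivation: one greedy step is not enough}

With one training problem whose gradient has no zero entry, a pointwise multiplier can reach the minimizer in a single step \cite[Section~3.1]{FGE}. This multiplier may be indefinite and need not be of use for any other problem. At the other extreme, take infinitely many training gradients with identity second moment. The unpenalized one-step loss is then proportional to $\tr B-2\tr G+\tr(GAG)$. Its diagonal minimizer is the Jacobi preconditioner, whose condition number can be of order $(\kappa^*)^2$ \cite{JLM}.

The gain comes from repeating the step on the same problems. Each step leaves behind the error that the current preconditioner handles worst, and the next preconditioner is fitted to that error. The training set thus moves toward a worst case.

\subsection{The training rule}

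\begin{assumption}\label{ass}
The training functions are $f_k(x)=f_k^*+\frac12\|x-x_k^*\|_A^2$, $k=1,\dots,N$, with $A\succ0$, and $x_k^0\ne x_k^*$ for some $k$. The class $\cG$ is a $d$-dimensional linear space of symmetric matrices that contains $I$. The parameter $\lambda$ is positive.
\end{assumption}

Let $F_t=\frac1N\sum_k(f_k(x_k^t)-f_k^*)$ be the training optimality gap. We learn
\begin{equation}\label{eq:rule}
 G_t=\argmin_{G\in\cG}\Big\{\frac1N\sum_{k=1}^Nf_k\big(x_k^t-G\nabla f_k(x_k^t)\big)+\lambda F_t\|G\|^2\Big\}.
\end{equation}
This is the one-step problem of \cite{FGE} without momentum, with the penalty centered at zero and with weight $\lambda_t=2\lambda F_t$. Algorithm~\ref{alg} stores only the current iterates and the current preconditioner.

\begin{algorithm}[H]
\caption{Greedy training with relative weight decay}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $f_k$, $f_k^*$ and $x_k^0$ for $k=1,\dots,N$, class $\cG$, weight $\lambda>0$.
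\For{$t=0,1,\dots,T$}
\State Compute $G_t$ from \eqref{eq:rule}.
\State $x_k^{t+1}=x_k^t-G_t\nabla f_k(x_k^t)$ for $k=1,\dots,N$.
\EndFor
\State \textbf{Output:} $G_T$.
\end{algorithmic}
\end{algorithm}

The rule needs the optimal values of the training problems. They are known exactly if one trains on $f_k=\frac12\|\cdot\|_A^2$ from random starting points. No optimal value is needed for a test problem.

Let $U_t\in\R^{n\times N}$ have columns $\nabla f_k(x_k^t)$. Then $F_t=\|U_t\|_B^2/(2N)$ and $U_{t+1}=U_t-AG_tU_t$. The training set enters only through $U_0$, and ``almost every training set'' means almost every $U_0$. Such statements hold with probability one whenever the initial errors $x_k^0-x_k^*$ have a joint density.

The worst-case counterpart of \eqref{eq:rule} is
\begin{equation}\label{eq:design}
 \rho_\lambda^2=\min_{G\in\cG}\big\{\|I-GA\|_A^2+\lambda\|G\|^2\big\},\qquad \kappa_\lambda=\frac{1+\rho_\lambda}{1-\rho_\lambda}.
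\end{equation}
Taking a small multiple of $I$ shows that $\rho_\lambda<1$. Rescaling a solution of \eqref{eq:kstar} gives a minimizer $G^*$ for $\lambda=0$, with $\rho_0=(\kappa^*-1)/(\kappa^*+1)$. Hence $\rho_0^2\le\rho_\lambda^2\le\rho_0^2+\lambda\|G^*\|^2$, and $\kappa_\lambda\to\kappa^*$ as $\lambda\to0$.

Our main theorem concerns the following classes.

\begin{definition}\label{def:block}
$\cG$ is a \emph{block class of size $b$} if there is an orthogonal decomposition $\cX=\bigoplus_i\R^{b_i\times m_i}$ with all $b_i\le b$, such that $\cG$ consists of all maps $(x_i)_i\mapsto(G_ix_i)_i$ with symmetric $G_i\in\R^{b_i\times b_i}$.
\end{definition}

Pointwise multipliers and even periodic convolutions are block classes of size $1$. Further examples are listed in Section~\ref{sec:linear}.

\section{Convergence results}\label{sec:conv}

We first prove that the learned preconditioners converge. We then show that the limit almost always satisfies a second-order condition, and that this condition controls the whole spectrum of $GA$. Assumption~\ref{ass} is in force unless stated otherwise.

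\subsection{Convergence on training data}\label{sec:train}

For $u\in\Sph$ let
\[
 \psi(u)=\min_{G\in\cG}\big\{\|u-AGu\|_B^2+\lambda\|G\|^2\big\}\le\rho_\lambda^2,
\]
and let $G(u)$ be the unique minimizer. Put
\[
 z(u)=u-AG(u)u,\qquad \rho(u)=\|z(u)\|_B,\qquad \Phi(u)=z(u)/\rho(u).
\]
The normalized gradients $u_t=U_t/\|U_t\|_B$ satisfy $G_t=G(u_t)$, $u_{t+1}=\Phi(u_t)$ and $F_{t+1}/F_t=\rho(u_t)^2$. The analysis rests on the symmetric function
\begin{equation}\label{eq:Theta}
 \Theta(u,v)=\frac{\ip uv_B^2}{\|u\|_B^2\|v\|_B^2+\lambda^{-1}\|\Pi(vu^\top)\|^2}.
\end{equation}

\begin{lemma}[Alternating maximization]\label{lem:alt}
On $\Sph$ we have $\rho>0$, the maps $G(\cdot),\rho,\psi,\Phi$ are real analytic, and
\begin{equation}\label{eq:first}
 \rho(u)\,\Pi\big(\Phi(u)u^\top\big)=\lambda G(u),\qquad \rho(u)\ip u{\Phi(u)}_B=\psi(u)>0 .
\end{equation}
The maximum of $\Theta(u,\cdot)$ over $\Sph$ equals $\psi(u)$. It is attained at $\Phi(u)$, with negative definite Hessian.
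\end{lemma}

\begin{proof}
Write $G=G(u)$ and $z=z(u)$. The optimality condition for $G$ is $\Pi(zu^\top)=\lambda G$. Define $W_uv=Bv+\lambda^{-1}\Pi(vu^\top)u$. This operator is self-adjoint, and it is positive definite because
\[
 \ip v{W_uv}=\|v\|_B^2+\lambda^{-1}\|\Pi(vu^\top)\|^2 .
\]
Since $Bz+Gu=Bu$, we have $z=W_u^{-1}Bu$. So $z$ is nonzero and analytic in $u$, and the other maps are analytic too. Also $\ip uz_B=\ip z{W_uz}=\|z\|_B^2+\lambda\|G\|^2=\psi(u)$. This proves \eqref{eq:first}. Finally,
\[
 \Theta(u,v)=\frac{\ip z{W_uv}^2}{\ip v{W_uv}}=\psi(u)\cos^2\varphi,
\]
where $\varphi$ is the angle between $z$ and $v$ in the inner product defined by $W_u$. The last assertions follow.
\end{proof}

We abbreviate $\rho_t=\rho(u_t)$ and $\psi_t=\psi(u_t)$ for integer $t$ in the next lemma and in the appendix.

\begin{lemma}[Ascent identity]\label{lem:ascent}
For every $t\ge0$,
\begin{equation}\label{eq:ascent}
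 \psi_{t+1}-\psi_t=\|\rho_{t+1}u_{t+2}-\rho_tu_t\|_B^2+\lambda\|G_{t+1}-G_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Using $\rho_{t+1}u_{t+2}=u_{t+1}-AG_{t+1}u_{t+1}$ and then \eqref{eq:first},
\[
 \ip{\rho_{t+1}u_{t+2}}{\rho_tu_t}_B=\rho_t\ip{u_{t+1}}{u_t}_B-\rho_t\ip{G_{t+1}u_{t+1}}{u_t}=\psi_t-\lambda\ip{G_{t+1}}{G_t}.
\]
Expand the squares in \eqref{eq:ascent} and use $\psi_t=\rho_t^2+\lambda\|G_t\|^2$. The right side becomes $\psi_{t+1}+\psi_t-2\psi_t$.
\end{proof}

We call $(u,v)\in\Sph\times\Sph$ a \emph{cycle} if $\Phi(u)=v$ and $\Phi(v)=u$. By Lemma~\ref{lem:alt} and the symmetry of $\Theta$, a cycle is a critical point of $\Theta$. By Lemma~\ref{lem:ascent}, the maps $\psi$, $G(\cdot)$ and $\rho$ take the same values at $u$ and $v$. We denote these values by $\psi$, $G$ and $\rho$. They satisfy $0<\rho^2\le\psi\le\rho_\lambda^2<1$.

\begin{theorem}[Convergence on training data]\label{thm:train}
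Under Assumption~\ref{ass}, the pairs $(u_{2t},u_{2t+1})$ converge to a cycle. In particular, there are $G\in\cG$ and $\rho\in(0,\rho_\lambda]$ such that
\[
 G_t\to G\qquad\text{and}\qquad F_{t+1}/F_t\to\rho^2 .
\]
\end{theorem}

The proof combines \eqref{eq:ascent} with the {\L}ojasiewicz inequality and is given in Appendix~\ref{app}.

\begin{remark}
Without a penalty the last term of \eqref{eq:ascent} disappears, and even scalar step sizes typically alternate between two limits \cite{Ak}. With a constant penalty weight, the parameters tend to the center of the penalty \cite[Section~4.2]{FGE}. The weight in \eqref{eq:rule} keeps the penalty on the scale of the remaining training error.
\end{remark}

\subsection{Convergence on test data}\label{sec:test}

A cycle is \emph{second-order} if the Hessian of $\Theta$ on $\Sph\times\Sph$ is negative semidefinite there. The following lemma is also proved in Appendix~\ref{app}.

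\begin{lemma}[Avoidance of saddles]\label{lem:avoid}
For almost every $U_0$, the limit in Theorem~\ref{thm:train} is a second-order cycle.
\end{lemma}

To use this condition we change variables to $P=(u+v)/2$ and $Q=(u-v)/2$. Define
\[
 \widetilde\Theta(P,Q)=\frac{(\|P\|_B^2-\|Q\|_B^2)^2}{(\|P\|_B^2+\|Q\|_B^2)^2+\lambda^{-1}\|\Pi(PP^\top-QQ^\top)\|^2}.
\]
We have $\ip uv_B=\|P\|_B^2-\|Q\|_B^2$ and $\Pi(vu^\top)=\Pi(PP^\top-QQ^\top)$. Also $\|u\|_B\|v\|_B\le\|P\|_B^2+\|Q\|_B^2$. Therefore
\begin{equation}\label{eq:compare}
 \widetilde\Theta(P,Q)\le\Theta(u,v),\qquad\text{with equality if }\|u\|_B=\|v\|_B .
\end{equation}

\begin{lemma}[Second variation]\label{lem:second}
At a cycle,
\begin{equation}\label{eq:PQ}
 GP=(1-\rho)BP,\qquad GQ=(1+\rho)BQ,\qquad \rho\,\Pi(PP^\top-QQ^\top)=\lambda G .
\end{equation}
For $p,r\in\R^{n\times N}$ put $\ell=\Pi(pP^\top-rQ^\top)$, $s=\ip Pp_B+\ip Qr_B$ and
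\[
 q(p,r)=\ip p{Gp}-(1-\rho)\|p\|_B^2+(1+\rho)\|r\|_B^2-\ip r{Gr}.
\]
Then, up to terms of third order in $(p,r)$,
\begin{equation}\label{eq:expand}
 \psi-\widetilde\Theta(P+p,Q+r)=2\rho\,q(p,r)+\frac{4\rho^2}\psi\Big[\psi\Big(s^2+\frac{\|\ell\|^2}\lambda\Big)-\big(\rho s+\ip G\ell\big)^2\Big].
\end{equation}
If the cycle is second-order, then
\begin{equation}\label{eq:soc}
 q(p,r)\ge0\qquad\text{whenever }\ell=0\text{ and }s=0 .
\end{equation}
\end{lemma}

\begin{proof}
Adding and subtracting $u-AGu=\rho v$ and $v-AGv=\rho u$ gives the first two relations in \eqref{eq:PQ}. The third is \eqref{eq:first}. The first two imply
\begin{equation}\label{eq:Gl}
 \ip G\ell=(1-\rho)\ip Pp_B-(1+\rho)\ip Qr_B .
\end{equation}
Hence, at $(P',Q')=(P+p,Q+r)$,
\begin{align*}
 \|P'\|_B^2+\|Q'\|_B^2&=1+2s+\|p\|_B^2+\|r\|_B^2,\\
 \|P'\|_B^2-\|Q'\|_B^2&=\psi/\rho+2\big(\rho s+\ip G\ell\big)+\|p\|_B^2-\|r\|_B^2,\\
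 \Pi(P'P'^\top-Q'Q'^\top)&=\lambda G/\rho+2\ell+\Pi(pp^\top-rr^\top).
\end{align*}
Multiply the denominator of $\widetilde\Theta(P',Q')$ by $\psi$ and subtract the numerator. Because $\psi=\rho^2+\lambda\|G\|^2$, the constant terms cancel. So do the linear terms. The quadratic terms are
\[
 \frac{2\psi}\rho\,q(p,r)+4\psi\Big(s^2+\frac{\|\ell\|^2}\lambda\Big)-4\big(\rho s+\ip G\ell\big)^2 .
\]
The denominator at $(P,Q)$ equals $\psi/\rho^2$, and dividing by it gives \eqref{eq:expand}.

The function $\Theta$ is invariant under scaling of each argument. At a second-order cycle its Hessian on the whole space is therefore negative semidefinite. By \eqref{eq:compare} the same holds for $\widetilde\Theta$, and \eqref{eq:soc} follows.
\end{proof}

By \eqref{eq:PQ}, the limiting training gradients lie in just two eigenspaces of $AG$, those of $1-\rho$ and $1+\rho$. They span at most $2N$ directions. Our main result shows that no other eigenvalue can lie much outside these two.

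\begin{theorem}[Spectrum of the learned preconditioner]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\cG$ be a block class of size $b$, and let $N>b$. For almost every $U_0$, the limits $G$ and $\rho$ of Theorem~\ref{thm:train} satisfy $G\succ0$ and
\begin{equation}\label{eq:main}
 \spec(GA)\subset\Big[\frac{N-b}N\,(1-\rho),\ \frac N{N-b}\,(1+\rho)\Big].
\end{equation}
In particular,
\[
 \cond(GA)\le\Big(\frac N{N-b}\Big)^2\kappa_\lambda .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:avoid} we may assume \eqref{eq:soc}.

\emph{Step 1: a projection with small partial trace.}
For $V\in\cX^N$, let $V_i\in\R^{b_i\times m_iN}$ consist of the $i$th components of the $N$ columns of $V$, placed side by side. Then $(GV)_i=G_iV_i$, and the $i$th block of $\Pi(VW^\top)$ is the symmetric part of $V_iW_i^\top/m_i$. The last relation in \eqref{eq:PQ} reads
\begin{equation}\label{eq:rows}
 \rho\,(P_iP_i^\top-Q_iQ_i^\top)=\lambda m_iG_i .
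\end{equation}

Given $W\in\cX^N$, let $R_i$ be the orthogonal projector onto the row space of $W_i$. Define an orthogonal projection $\mathcal R_W$ on $\cX^N$ by $(\mathcal R_WV)_i=V_iR_i$. Let $\iota_j:\cX\to\cX^N$ place a vector in column $j$ and zeros in the other columns, and set
\[
 E_W=\sum_{j=1}^N\iota_j^*\mathcal R_W\iota_j .
\]
On the $i$th component of $\cX$, the operator $E_W$ is right multiplication by the sum of the $N$ diagonal $m_i\times m_i$ blocks of $R_i$. That sum is positive semidefinite, and its trace is $\operatorname{rank}R_i\le b$. Hence
\begin{equation}\label{eq:E}
 0\preceq E_W\preceq bI .
\end{equation}
Since $G$ acts by left multiplications, it commutes with $\mathcal R_W$ and $E_W$.

\emph{Step 2: the lower bound.}
Fix $\omega\in\cX$ and put $p_j=(I-\mathcal R_P)\iota_j\omega$. Then $(p_j)_iP_i^\top=0$ for all $i$. So the pair $(p_j,0)$ has $\ell=0$, and $s=0$ by \eqref{eq:Gl}. Condition \eqref{eq:soc} gives
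\[
 (1-\rho)\|p_j\|_B^2\le\ip{p_j}{Gp_j}.
\]
Let $S=NI-E_P$, so that $S\succeq(N-b)I\succ0$. Summing over $j$, we have
\[
 \sum_j\ip{p_j}{Gp_j}=\sum_j\ip{\iota_j\omega}{G(I-\mathcal R_P)\iota_j\omega}=\ip\omega{GS\omega}.
\]
On the other side, keep only column $j$ of $p_j$ and apply the Cauchy--Schwarz inequality:
\[
 \sum_j\|p_j\|_B^2\ge\sum_j\|\iota_j^*p_j\|_B^2\ge\frac1N\Big\|\sum_j\iota_j^*p_j\Big\|_B^2=\frac1N\|S\omega\|_B^2 .
\]
As $S\omega$ ranges over $\cX$, we conclude that $(1-\rho)B\preceq N\,GS^{-1}$. The matrices $G$ and $S$ commute, so this forces $G\succ0$. It then follows that
\[
 (1-\rho)B\preceq\frac N{N-b}\,G ,
\]
which is the lower bound in \eqref{eq:main}.

\emph{Step 3: the upper bound.}
Let $AG\omega=\sigma\omega$ with $\sigma>1+\rho$ and $\|\omega\|_B=1$. Then $\ip\omega{G\omega}=\sigma$. Since $G\succ0$, \eqref{eq:rows} gives $P_iP_i^\top\succ Q_iQ_i^\top$. We can therefore define
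\[
 r_j=\iota_j\omega,\qquad (p_j)_i=(r_j)_i\,Q_i^\top(P_iP_i^\top)^{-1}P_i .
\]
Then $(p_j)_iP_i^\top=(r_j)_iQ_i^\top$, so $(p_j,r_j)$ has $\ell=0$. The columns of $Q$ lie in the eigenspace of $AG$ for $1+\rho\neq\sigma$, so $\ip Q{r_j}_B=0$. By \eqref{eq:Gl} also $\ip P{p_j}_B=0$, and hence $s=0$.

The positive semidefinite matrix $Z_i=Q_i^\top(P_iP_i^\top)^{-1}Q_i$ has eigenvalues at most one, and its range is the row space of $Q_i$. It is thus bounded by the projector onto that space. Using $G\succ0$ and \eqref{eq:E},
\[
 \sum_j\ip{p_j}{Gp_j}=\sum_{j,i}\tr\big(G_i(r_j)_iZ_i(r_j)_i^\top\big)\le\sum_j\ip{r_j}{G\mathcal R_Qr_j}=\ip\omega{GE_Q\omega}\le b\sigma .
\]
Now \eqref{eq:soc} yields
\[
 0\le\sum_jq(p_j,r_j)\le b\sigma+N(1+\rho)-N\sigma ,
\]
which is the upper bound in \eqref{eq:main}. The bound on the condition number follows from $\rho\le\rho_\lambda$.
\end{proof}

\begin{remark}
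Minimizing $\|I-GA\|_A$ over $\cG$ is dual to maximizing $\tr B(\Sigma_1-\Sigma_2)$ over $\Sigma_1,\Sigma_2\succeq0$ with $\tr B(\Sigma_1+\Sigma_2)=1$ and $\Pi(\Sigma_1-\Sigma_2)=0$. The function $\widetilde\Theta$ is a penalized form of this dual under the substitution $\Sigma_1=PP^\top$, $\Sigma_2=QQ^\top$. The number of training problems thus plays the role of the rank in a Burer--Monteiro factorization, and the learned preconditioner is the Lagrange multiplier.
\end{remark}

\subsection{Rates on unseen functions}\label{sec:rates}

The upper endpoint in \eqref{eq:main} may exceed $2$. We therefore freeze the last learned preconditioner and damp it by $h=1-b/N$.

\begin{corollary}[Unseen quadratics]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, the following holds for almost every $U_0$. For each $\delta\in(0,h^2(1-\rho))$ there is $T_0$ such that, for all $T\ge T_0$, all quadratics $f$ with Hessian $A$ and all $x^0$, the iteration $x^{t+1}=x^t-hG_T\nabla f(x^t)$ satisfies
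\[
 \|x^t-x^*\|_A\le\Big(1-\frac{2h^2}{\kappa_\lambda+1}+\delta\Big)^t\|x^0-x^*\|_A\qquad\text{for all }t\ge0 .
\]
\end{corollary}

\begin{proof}
For large $T$, the spectrum of $hG_TA$ lies in $[\sigma_-,\sigma_+]$, where $\sigma_-=h^2(1-\rho)-\delta$ and $\sigma_+=1+\rho+\delta$. Hence $\|I-hG_TA\|_A\le1-h^2(1-\rho)+\delta$. Finally, $1-\rho\ge1-\rho_\lambda=2/(\kappa_\lambda+1)$.
\end{proof}

Momentum can be added after training. The heavy-ball method with preconditioner $hG_T$ and Polyak's parameters for $[\sigma_-,\sigma_+]$ has the asymptotic factor $(\sqrt{\sigma_+}-\sqrt{\sigma_-})/(\sqrt{\sigma_+}+\sqrt{\sigma_-})$ on these quadratics \cite{Pol}. Its iteration count is governed by $\sqrt{\sigma_+/\sigma_-}$, whose limit as $\delta\to0$ is at most $\sqrt{\kappa_\lambda}/h$. For $b=1$ and $N=2$ this is $2\sqrt{\kappa_\lambda}$.

\begin{corollary}[Several Hessians and nonquadratic functions]\label{cor:several}
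Let $\cG$ be a block class of size $b$. Run Algorithm~\ref{alg} on $JN$ quadratics, consisting of $N>b$ problems for each of the Hessians $A_1,\dots,A_J\succ0$. For almost every training set, $G_t\to G\succ0$, $F_{t+1}/F_t\to\rho^2<1$ and
\begin{equation}\label{eq:several}
 h(1-\rho)\,G^{-1}\preceq A_j\preceq h^{-1}(1+\rho)\,G^{-1},\qquad j=1,\dots,J .
\end{equation}
The ratio $(1+\rho)/(1-\rho)$ is bounded by a number that tends, as $\lambda\to0$, to the least $\kappa$ for which some $G'\in\cG$ satisfies $G'\preceq A_j^{-1}\preceq\kappa G'$ for all $j$.

Let $f$ be any $C^2$ function whose Hessian at each point lies, in the semidefinite order, between two convex combinations of the $A_j$. Then $x\mapsto x-hG\nabla f(x)$ is a contraction in the norm $\|\cdot\|_{G^{-1}}$, with factor $1-h^2(1-\rho)$.
\end{corollary}

\begin{proof}
Group the problems into $N$ quadratics on $\cX^J$ with Hessian $A_1\oplus\dots\oplus A_J$. The operators $G\oplus\dots\oplus G$ form a block class of size $b$, with $m_i$ replaced by $Jm_i$. The training rule becomes \eqref{eq:rule} with weight $\lambda/J$. Theorems~\ref{thm:train} and~\ref{thm:main} give the first part. The inequalities \eqref{eq:several} pass to convex combinations, and then to $\nabla^2f(x)$. So the Jacobian $I-hG\nabla^2f(x)$, which is self-adjoint for the $G^{-1}$ inner product, has its spectrum in $[-\rho,\,1-h^2(1-\rho)]$.
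\end{proof}

For example, let $f(x)=\frac12\|Kx-y\|^2+\mathcal S(x)$, where $K$ is injective and $\mathcal S$ is a $C^2$ edge-preserving penalty with $0\preceq\nabla^2\mathcal S\preceq R$. Take $A_1=K^\top K$ and $A_2=K^\top K+R$. For $b=1$, four training quadratics give a preconditioner that works for every $y$. As $\lambda\to0$, it is within a factor of $4$ of the best preconditioner for these two curvature bounds.

\section{Linear parametrizations}\label{sec:linear}

Table~\ref{tab} lists block classes, with the labels of \cite{FGE} where they apply. A periodic convolution with an even real kernel multiplies the cosine and the sine of each frequency by the same real number, and every choice of these numbers occurs. This gives $b_i=1$ and $m_i\le2$. Restricting to even kernels does not weaken the benchmark, because $G\mapsto\|I-GA\|_A$ is convex and invariant under transposition.

\begin{table}[ht]
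\centering
\caption{Block classes. Theorem~\ref{thm:main} applies when $N>b$.}\label{tab}
\begin{tabular}{llcc}
\hline
Label & Class & $b$ & $m_i$\\
\hline
PS & Scalar step size & $1$ & $n$\\
PP & Pointwise multiplier & $1$ & $1$\\
PC & Periodic convolution, even kernel of full size & $1$ & $\le2$\\
 & The same on $c$ channels, with symmetric $c\times c$ kernel values & $c$ & $\le2$\\
 & Symmetric block diagonal, $c\times c$ blocks & $c$ & $1$\\
PF & Full symmetric matrix & $n$ & $1$\\
\hline
\end{tabular}
\end{table}

In every case \eqref{eq:rule} is a positive definite linear system. For PP, the diagonal $\theta_t$ of $G_t$ solves
\[
 \big(A\odot(U_tU_t^\top)+2N\lambda F_tI\big)\theta_t=\operatorname{diag}(U_tU_t^\top),
\]
where $\odot$ is the entrywise product. Applying the matrix of this system costs $N$ products with $A$.

With more training problems, no block structure is needed and nothing is lost.

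\begin{theorem}[Exact recovery]\label{thm:exact}
Let Assumption~\ref{ass} hold, and suppose that either
\begin{enumerate}
\item[(i)] $N>d$, or
\item[(ii)] $N(N+1)/2>d$ and $A$ lies outside a Lebesgue null set that depends only on $\cG$ and $N$.
\end{enumerate}
Then, for almost every $U_0$, the sequence $G_t$ converges to the unique minimizer of \eqref{eq:design}, and $\cond(GA)\le\kappa_\lambda$ for this limit $G$.
\end{theorem}

\begin{proof}
We may assume that the limit is a second-order cycle. We claim that for every $\omega\in\cX$ and each $W\in\{P,Q\}$ there is a nonzero $c\in\R^N$ with $\Pi(\omega(Wc)^\top)=0$.

In case (i) these are $d<N$ homogeneous linear equations. In case (ii), note that the symmetric matrices with kernel of dimension at least $N$ form a finite union of manifolds of codimension at least $N(N+1)/2>d$. The sum of this set and $\cG$ is therefore a null set. We exclude the $A$ for which $B$ belongs to it. By \eqref{eq:PQ}, the columns of $W$ lie in the kernel of $B-G/(1\mp\rho)$. Thus $\operatorname{rank}W<N$, and we can take $c\in\ker W$.

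Now let $AG\omega=\sigma\omega$ with $\omega\ne0$ and $\sigma<1-\rho$. Take $c$ for $W=P$ and put $p=\omega c^\top$. The pair $(p,0)$ has $\ell=0$, and $s=0$ by \eqref{eq:Gl}. But $q(p,0)=(\sigma-1+\rho)\|\omega\|_B^2\|c\|^2<0$, contrary to \eqref{eq:soc}. An eigenvalue $\sigma>1+\rho$ is excluded in the same way with $W=Q$ and the pair $(0,\omega c^\top)$. Hence $\|I-GA\|_A\le\rho$, which gives the bound on $\cond(GA)$. Moreover,
\[
 \|I-GA\|_A^2+\lambda\|G\|^2\le\psi\le\rho_\lambda^2 .
\]
So $G$ minimizes the strictly convex function in \eqref{eq:design}.
\end{proof}

For instance, even $5\times5$ kernels with periodic or zero boundary conditions have $d=13$. Fourteen training problems then suffice for every $A$, whatever the image size, and five suffice for generic $A$.

\section{Sharpness}\label{sec:sharp}

For pointwise multipliers, neither the factor in Theorem~\ref{thm:main} nor the damping in Corollary~\ref{cor:rate} can be improved.

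\begin{theorem}[Optimality of the constants]\label{thm:sharp}
Let $N\ge1$, $C<(N/(N-1))^2$ and $h'>1-1/N$, where $C$ is arbitrary if $N=1$. There are a dimension $n$, a matrix $A\succ0$ and $\lambda_0>0$ with the following property. For the class of diagonal matrices and every $\lambda\in(0,\lambda_0)$, there is a nonempty open set of $U_0$ on which $G=\lim G_t$ is positive definite,
\[
 \cond(GA)>C\kappa_\lambda,
\]
and $h'GA$ has an eigenvalue greater than $2$.
\end{theorem}

\begin{proof}
We construct a stable cycle whose gradients are orthogonal to the two extreme eigenvectors of $A$. These eigenvectors are supported on few coordinates, so a diagonal matrix could correct them at little cost.

\emph{Step 1: the matrix.}
Choose $a>1$ with $a(1-1/N)<1$, $a^2>C$ and $h'a>1$. Choose $m\ge2$ so large that $\eta=(a+a^{-1}-2)/m$ satisfies $a^2/(1+\eta)^2>C$. Let $\mathcal D\subset\R^N$ consist of the unit vectors $\pm e_j$ and $(\pm e_j\pm e_k)/\sqrt2$ for $j<k$. Then $\mathcal D=-\mathcal D$. The matrices $\xi\xi^\top$ with $\xi\in\mathcal D$ have mean $I/N$ and span the symmetric matrices.

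Index the coordinates of $\R^n$ by triples $i=(\xi,\chi,l)\in\mathcal D\times\mathcal D\times\{1,\dots,m\}$. Let $X,Y\in\R^{n\times N}$ have $i$th rows $\xi^\top$ and $\chi^\top$. Let $w_1,w_2\in\R^n$ be the normalized indicators of $\{l=1\}$ and $\{l=2\}$. The columns of $X$ and $Y$ and the vectors $w_1,w_2$ are mutually orthogonal, and $X^\top X=Y^\top Y=(n/N)I$. For small $\varepsilon>0$, define $A$ by its eigenspaces:
\[
\begin{array}{c|ccccc}
\text{eigenspace}&\R w_1&\operatorname{range}X&\text{remaining directions}&\operatorname{range}Y&\R w_2\\ \hline
\text{eigenvalue}&\varepsilon^2/a&\varepsilon^2&\varepsilon&1&a
\end{array}
\]
Then $\cond(A)=a^2/\varepsilon^2$. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projectors onto the two ranges. As $\varepsilon\to0$,
\[
 A\to\Pi_Y+aw_2w_2^\top,\qquad \varepsilon^2B\to\Pi_X+aw_1w_1^\top .
\]
Let $D$ be diagonal, with entries $a$ for $l=1$, $1/a$ for $l=2$, and $1$ otherwise. The diagonals of $D$ and $D^{-1}$ both have mean $1+\eta$. It follows from the two limits that the largest eigenvalues of $D^{1/2}AD^{1/2}$ and $\varepsilon^2D^{-1/2}BD^{-1/2}$ both tend to $1+\eta$. Hence $\varepsilon^2\cond(DA)\to(1+\eta)^2$, and
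\begin{equation}\label{eq:gap}
 \cond(A)>C\kappa^*\qquad\text{for all small }\varepsilon .
\end{equation}

\emph{Step 2: the cycle.}
Put $\gamma=2/(1+\varepsilon^2)$ and $\rho=\gamma-1$, so that $1-\rho=\gamma\varepsilon^2$. For small $\lambda$ the equations
\[
 \rho(\alpha^2-\beta^2)=\lambda\gamma,\qquad n(\alpha^2/\varepsilon^2+\beta^2)=1
\]
have a solution $\alpha,\beta>0$. As $\lambda\to0$, $\alpha$ and $\beta$ tend to the same positive number. Let $P=\alpha X$, $Q=\beta Y$, $u=P+Q$ and $v=P-Q$. Then $u,v\in\Sph$ and
\[
 u-\gamma Au=\rho v,\qquad v-\gamma Av=\rho u,\qquad \rho\,\Pi(vu^\top)=\lambda\gamma I .
\]
These include the optimality conditions for $G(u)=G(v)=\gamma I$, so $(u,v)$ is a cycle. The same holds with $(PO_1,QO_2)$ in place of $(P,Q)$, for any orthogonal $O_1,O_2\in\R^{N\times N}$. Let $\mathcal O$ be this compact set of cycles. The function $\widetilde\Theta$ is invariant under these rotations.

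\emph{Step 3: positivity of $q$.}
Write $p_i,r_i\in\R^N$ for the rows of $p$ and $r$. Let $\mathcal W$ be the space of pairs $(p,r)$ such that $X^\top p$ and $Y^\top r$ are symmetric with trace zero, and
\begin{equation}\label{eq:constraint}
 \xi^\top p_i=\chi^\top r_i\qquad\text{for all }i=(\xi,\chi,l).
\end{equation}
This space depends on neither $\varepsilon$ nor $\lambda$. We claim that $q$ is positive definite on $\mathcal W$ for small $\varepsilon$. We have
\[
 q(p,r)/\gamma=\ip p{(I-\varepsilon^2B)p}+\ip r{(B-I)r},
\]
and $B-I\succeq(1/\varepsilon-1)I$ on the orthogonal complement of $\operatorname{range}Y+\R w_2$. Suppose the claim fails. A limit of unit vectors as $\varepsilon\to0$ then gives a nonzero $(p,r)\in\mathcal W$ with $r=YZ+w_2c^\top$ and
\[
 q_0:=\|p\|^2-\|\Pi_Xp\|^2-a\|p^\top w_1\|^2-(1-1/a)\|c\|^2\le0 .
\]
Here $Z$ is symmetric with trace zero.

Decompose $p=p'+p^e+p^o$ orthogonally, where $p^e$ and $p^o$ are the even and odd parts, in $\xi$, of the average of $p$ over $\chi$. The right side of \eqref{eq:constraint} is $\chi^\top Z\chi+(w_2)_i\,c^\top\chi$, whose average over $\chi$ is zero. Therefore
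\[
 \xi^\top p_i^e=\xi^\top p_i^o=0,\qquad \xi^\top p'_i=\chi^\top Z\chi+(w_2)_i\,c^\top\chi .
\]
The last two summands have opposite parity in $\chi$, so
\[
 \|p'\|^2\ge\sum_i(\chi^\top Z\chi)^2+\|c\|^2/N .
\]
Next, $\Pi_Xp=\Pi_Xp^o$ and $p^\top w_1=(p^e)^\top w_1$. For a unit vector $e\in\R^N$,
\[
 e^\top(p^e)^\top w_1=\sum_i(w_1)_i\big(e-(e^\top\xi)\xi\big)^\top p_i^e\le\sqrt{1-1/N}\,\|p^e\| .
\]
Consequently
\[
 q_0\ge\Big(\|p'\|^2-\Big(1-\frac1a\Big)\|c\|^2\Big)+\Big(1-a\Big(1-\frac1N\Big)\Big)\|p^e\|^2+\|p^o-\Pi_Xp^o\|^2 .
\]
The choice of $a$ means that $1-1/a<1/N$. So all three terms are nonnegative, and they must vanish. The first gives $c=0$, $Z=0$ and $p'=0$. The second gives $p^e=0$. The third gives $p=p^o=XZ'$, where $Z'$ is symmetric because $X^\top p$ is. Since $\xi^\top Z'\xi=0$ on $\mathcal D$, we get $Z'=0$. Thus $(p,r)=0$, a contradiction.

We now fix $\varepsilon$ so small that the claim and \eqref{eq:gap} hold and $h'\gamma a>2$.

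\emph{Step 4: $\mathcal O$ is a strict local maximum.}
The tangent space at $(P,Q)$ to the sphere $\|P\|_B^2+\|Q\|_B^2=1$ is $\{s=0\}$. The tangent space to $\mathcal O$ consists of the pairs $(X\Omega_1,Y\Omega_2)$ with skew $\Omega_1,\Omega_2$. A complement of the latter in the former is
\[
 \mathcal V_\lambda=\{(p,r):s=0,\ X^\top p\text{ and }Y^\top r\text{ symmetric}\}.
\]
For $s=0$, the Cauchy--Schwarz inequality and $\psi=\rho^2+\lambda\|G\|^2\le1$ show that the quadratic form in \eqref{eq:expand} is at least
\[
 2\rho\,q(p,r)+4\rho^4\|\ell\|^2/\lambda ,\qquad\text{where }\ell=\operatorname{diag}(\alpha\,\xi^\top p_i-\beta\,\chi^\top r_i).
\]
Neither $q$ nor $\rho$ depends on $\lambda$. Suppose this expression is nonpositive at unit vectors of $\mathcal V_\lambda$ along a sequence $\lambda\to0$. A limit point satisfies $q\le0$, the constraint \eqref{eq:constraint}, and $\varepsilon^{-2}\tr X^\top p+\tr Y^\top r=0$. Summing \eqref{eq:constraint} shows that the two traces are equal, so both vanish. The limit thus lies in $\mathcal W$, contrary to Step 3.

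Hence the form is positive definite on $\mathcal V_\lambda$ for all small $\lambda$. By rotation invariance and \eqref{eq:compare}, $\Theta<\psi$ at all points of $\Sph\times\Sph$ that are near $\mathcal O$ and not on it.

\emph{Step 5: stability.}
The continuous map $\Psi(u',v')=(v',\Phi(v'))$ preserves $\mathcal O$ and, by Lemma~\ref{lem:alt}, does not decrease $\Theta$. Let $\mathcal N$ be an arbitrarily small compact neighborhood of $\mathcal O$. By Step 4, the sets $\mathcal N\cap\{\Theta>\psi-\delta\}$ shrink to $\mathcal O$ as $\delta\to0$. For small $\delta$, the map $\Psi$ therefore sends such a set into $\mathcal N$, and hence into itself. If $u_0$ is close enough to $u$, all pairs $(u_t,u_{t+1})$ stay in $\mathcal N$. So the limit $G$ is as close to $\gamma I$ as we wish, on an open set of $U_0$. The theorem follows from \eqref{eq:gap}, from $\kappa_\lambda\to\kappa^*$ and from $h'\gamma a>2$.
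\end{proof}

\section{Conclusions}

For strongly convex quadratics with a common Hessian, greedy training with relative weight decay is a low-rank method for the optimal preconditioning problem. For pointwise multipliers and even periodic convolutions, almost every set of $N\ge2$ training problems yields a condition number at most $(N/(N-1))^2\kappa_\lambda$, in any dimension. This factor is optimal for pointwise multipliers.

The results have clear limits. They give no bound on the number of training iterations. They do not cover training with momentum, with nonsymmetric preconditioners, with $\lambda=0$, or on nonquadratic functions, so they do not apply directly to the experiments in \cite{FGE}. Corollary~\ref{cor:several} needs at least two training problems for each Hessian, whereas a nonquadratic regularizer generally gives each image a Hessian of its own. It would be interesting to know whether starting each training problem from several points reduces the overfitting of pointwise parameters reported there.

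\appendix
\section{Proofs for Section~\ref{sec:conv}}\label{app}

If $nN=1$, then $\Phi$ is the identity on two points and both statements are trivial. We assume $nN\ge2$, so that $\Sph$ is a compact connected analytic manifold of positive dimension.

\begin{proof}[Proof of Theorem~\ref{thm:train}]
By Lemma~\ref{lem:ascent}, $\psi_t$ increases to a limit $\psi_\infty$. Put $e_t=\psi_\infty-\psi_t$ and $\Delta_t=(e_t-e_{t+1})^{1/2}$. The matrix $M_t=I-AG_t$ is self-adjoint for $\ip\cdot\cdot_B$. Since $G_t$ is the minimizer defining $\psi(u_t)$, the gradient of $\psi$ on $\Sph$ in this metric is
\[
 \grad\psi(u_t)=2(M_t^2u_t-\rho_t^2u_t)=2\rho_t\big(\rho_{t+1}u_{t+2}-\rho_tu_t+A(G_{t+1}-G_t)u_{t+1}\big).
\]
By \eqref{eq:ascent}, its norm is at most a constant times $\Delta_t$.

The {\L}ojasiewicz inequality (see \cite{AMA}) states that each point $\bar u$ has a neighborhood on which $|\psi-\psi(\bar u)|^\nu\le C\|\grad\psi\|_B$, for some $C>0$ and $\nu\in(0,1)$. Cover the compact level set $\{\psi=\psi_\infty\}$ by finitely many such neighborhoods. This gives $C$ and $\nu$ with $e_t^\nu\le C\Delta_t$ for all large $t$. If some $e_t$ vanishes, then $\Delta_t=0$ from that index on. Otherwise, for large $t$,
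\[
 \Delta_t=\frac{e_t-e_{t+1}}{\Delta_t}\le C\,\frac{e_t-e_{t+1}}{e_t^\nu}\le\frac C{1-\nu}\big(e_t^{1-\nu}-e_{t+1}^{1-\nu}\big).
\]
In both cases $\sum_t\Delta_t<\infty$.

Identity \eqref{eq:ascent} gives $|\rho_{t+1}-\rho_t|\le\Delta_t$, and hence $\rho_t\|u_{t+2}-u_t\|_B\le2\Delta_t$. The function $\rho$ has a positive minimum on $\Sph$. So $(u_{2t})$ and $(u_{2t+1})$ converge, and their limits form a cycle by the continuity of $\Phi$. The maps $G(\cdot)$ and $\rho$ are continuous and agree at the two points of a cycle, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
\emph{Preimages of null sets are null.}
By \eqref{eq:first}, $\ip u{\Phi(u)}_B>0$ on $\Sph$. Normalizing the segment from $u$ to $\Phi(u)$ gives a homotopy from the identity to $\Phi$. Thus $\Phi$ has degree one and is surjective. By Sard's theorem, not every point of $\Sph$ is critical for $\Phi$. Since $\Phi$ is analytic, its critical points form a null set. Elsewhere $\Phi$ is a local diffeomorphism, so the preimage of a null set is null.

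\emph{A cycle that is not second-order has an expanding direction.}
In local coordinates at a cycle $(u,v)$, write the Hessian of $\Theta$ as
\[
 \begin{pmatrix}-H_1&L^\top\\ L&-H_2\end{pmatrix}.
\]
By Lemma~\ref{lem:alt}, $H_1,H_2\succ0$. Differentiating the identities $\partial_2\Theta(u',\Phi(u'))=0$ and $\partial_1\Theta(\Phi(v'),v')=0$ gives $D\Phi(u)=H_2^{-1}L$ and $D\Phi(v)=H_1^{-1}L^\top$. Hence
\[
 D\Phi^2(u)=H_1^{-1}L^\top H_2^{-1}L,
\]
which is self-adjoint and positive semidefinite for the inner product defined by $H_1$. By the Schur complement criterion, the Hessian is negative semidefinite exactly when $L^\top H_2^{-1}L\preceq H_1$. If the cycle is not second-order, the largest eigenvalue $\mu_1$ of $D\Phi^2(u)$ therefore exceeds one.

\emph{The orbits that stay near such a cycle form a null set.}
Split the coordinate space orthogonally into the eigenspace of $\mu_1$ and its complement, on which $D\Phi^2(u)$ has norm $\mu_2<\mu_1$. Choose $\delta>0$ with $\mu_1-2\delta>\max\{1,\mu_2+2\delta\}$. Take a bounded open ball $\mathcal B$ around $u$ on which $D\Phi^2$ is within $\delta$ of $D\Phi^2(u)$ in operator norm. Suppose the difference $(\zeta_+,\zeta_-)$ of two points of $\mathcal B$ has $\|\zeta_+\|\ge\|\zeta_-\|$. Then the difference $(\zeta_+',\zeta_-')$ of their images satisfies
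\[
 \|\zeta_+'\|\ge(\mu_1-2\delta)\|\zeta_+\|,\qquad\|\zeta_-'\|\le(\mu_2+2\delta)\|\zeta_+\| .
\]
The inequality $\|\zeta_+\|\ge\|\zeta_-\|$ thus persists, and a nonzero difference grows geometrically while both orbits remain in $\mathcal B$. So any two distinct points whose $\Phi^2$-orbits never leave $\mathcal B$ satisfy $\|\zeta_+\|<\|\zeta_-\|$. The set $Z_{\mathcal B}$ of all such points is therefore a Lipschitz graph over part of a proper subspace, and is null.

\emph{Conclusion.}
Countably many of these balls $\mathcal B$ cover the first components of all cycles that are not second-order. If $(u_{2t},u_{2t+1})$ converges to such a cycle, then $u_{2t}\in Z_{\mathcal B}$ for one of these balls and some $t$. Hence $u_0$ lies in the countable union of the null sets $\Phi^{-2t}(Z_{\mathcal B})$. The corresponding cone of matrices $U_0$ is null in $\R^{n\times N}$.
\end{proof}

\end{document}
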